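# Sharp Error Bounds for Transductive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In transductive regression, a fixed sample is split at random into $m$ training points and $u$ test points. The VC-dimension bound of Cortes and Mohri for this problem has the complexity term $d\log(e(m+u)/d)$. Localization can reduce that term, but at the price of large constant factors. This paper shows that the dependence on the sample size can be removed with no loss in the leading constant. For losses in $[0,1]$ and all $m$ and $u$, we bound the large-deviation exponent of the gap between training and test errors, uniformly over the hypotheses, by
$$d\log\frac1v+\log\frac1\delta+(d+7)\log\Big(\log\frac1v+\frac1d\log\frac1\delta\Big)+O(d),$$
where $v=R_0(1-R_0)$ and $R_0$ is the error of the hypothesis on the full sample. Lower bounds show that the coefficients of the first two terms are exact, and that no bound independent of the sample sizes can reduce the third coefficient below $d$. We also give bounds with numerical constants and a variance bound with an optimal leading constant.

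## 1 Introduction

A learning algorithm often knows in advance the points on which it will be evaluated. The documents to be scored, or the nodes of a graph to be labeled, may all be available while labels have been collected for only a few of them. This is the *transductive* setting of Vapnik [1982, 1998]. Its basic statistical question is how far the test error of a hypothesis can be from its training error.

Cortes and Mohri [2006] gave a relative deviation bound for regression in this setting. They wrote a bounded loss as an integral of threshold classifiers and applied a union bound to these classifiers. Bounds for classification based on counting or on priors were given by Derbeko et al. [2004], Catoni [2004], and Bégin et al. [2014]. Such bounds have good constants, but for a VC class they contain a logarithm of the sample size. Localized analyses [Tolstikhin et al., 2014, Yang, 2023, 2026] adapt better to the class. For example, Yang obtains the rate $d\log(em/d)/m$ for consistent classifiers when $u\ge m$, improving the rate $d\log(e(m+u)/d)/m$ of Tolstikhin and Lopez-Paz [2016]. These analyses, however, multiply the complexity and confidence terms by large constants.

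The situation is similar for independent samples. The relative deviation bounds of Li et al. [2001] and Giné and Koltchinskii [2006] have the right order but do not identify the leading constant. The closest results with sharp constants treat two special cases: zero training error [Komlós et al., 1992], and absolute deviations, where the relevant errors are close to $1/2$ [Talagrand, 1994].

We give a bound that keeps the large-deviation exponent of a single classifier at every error level and for every ratio $m/u$, with a complexity term that does not depend on $m$ or $u$. It requires only that each threshold class separately have VC-dimension at most $d$, or that the hypotheses have pseudo-dimension at most $d$. We prove lower bounds with the same leading terms. To our knowledge, a bound with these properties is new for independent samples as well. The main step is to replace the number of classifiers by the number that can be distinguished through noise, and to prove an analogue of Sauer's lemma for that number.

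Section 2 fixes the setting and notation. The upper bounds are proved in Section 3 and the lower bounds in Section 4. The counting estimate and a sampling lemma are proved in the appendices.

## 2 Definition of the Problem

A full sample $(x_1,y_1),\dots,(x_n,y_n)$ is fixed, with $n=m+u$ and $m,u\ge1$. The training set $S$ is a uniformly random subset of $[n]=\{1,\dots,n\}$ of size $m$, and $\mathbf 1_S$ is its indicator vector. We write
$$q=\frac mn,\qquad \bar m=\frac{mu}{m+u}=nq(1-q).$$

Let $H$ be a set of real-valued hypotheses, chosen before the split, whose losses $\ell_h(i)=(h(x_i)-y_i)^2$ are at most $B^2$. We rescale so that $B=1$; for general $B$, all errors below should be divided by $B^2$. The means of $\ell_h$ over the training set, the test set, and the full sample are $\widehat R(h)$, $R(h)$, and $R_0(h)$. We omit $h$ when it is clear. These errors satisfy
$$R_0=q\widehat R+(1-q)R,\qquad m(R_0-\widehat R)=\bar m(R-\widehat R).\tag{1}$$

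For $t\in[0,1)$, let $c_{h,t}\in\{0,1\}^n$ indicate the points where $\ell_h>t$, and let $\mathcal C_t=\{c_{h,t}:h\in H\}$. Throughout, $d\ge1$ is an integer for which at least one of the following conditions holds.

* **(D1)** For each $t$, the class $\mathcal C_t$ has VC-dimension at most $d$.
* **(D2)** $H$ has pseudo-dimension at most $d$. That is, the classifiers $(x,s)\mapsto 1_{h(x)>s}$ have VC-dimension at most $d$.

Under (D1), the form of the loss plays no role and any loss with values in $[0,1]$ is allowed. This is the weak VC-major condition of Baraud [2016]. It is weaker than a bound on the VC-dimension of $\bigcup_t\mathcal C_t$, which is the class counted by Cortes and Mohri [2006].

Logarithms are natural, $\delta\in(0,1)$, and $\mathrm{kl}(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

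## 3 Transductive Regression Error Bounds

Let $\mathcal N(m+u)$ be the number of distinct threshold classifiers. Theorem 1 of Cortes and Mohri [2006], in the explicit form of their Corollary 1, asserts that with probability at least $1-\delta$, for all $h\in H$,
$$R(h)\le\widehat R(h)+\frac{u\alpha^2}{2(m+u)}+\alpha\sqrt{\widehat R(h)+\Big(\frac{u\alpha}{2(m+u)}\Big)^2},\tag{2}$$
where $\alpha^2=\frac2{\bar m}\big(\log\mathcal N(m+u)+\log\frac1\delta\big)$. Sauer's lemma then bounds $\log\mathcal N(m+u)$ by $d\log\frac{e(m+u)}d$.

This explicit form needs a restriction such as $m\le u$. Indeed, let $u=1$, let all labels be zero, and let $H$ consist of the indicators of single points. Some hypothesis always has $\widehat R=0$ and $R=1$, while the right-hand side of (2) tends to zero with $m$. Their implicit bound, which uses the hypergeometric tail, is not affected.

To treat all ratios $m/u$, we measure deviations by
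$$I(h)=m\,\mathrm{kl}\big(\widehat R(h)\|R_0(h)\big)+u\,\mathrm{kl}\big(R(h)\|R_0(h)\big).\tag{3}$$
This is the exponent of the hypergeometric distribution. Up to normalization, it is the divergence used by Bégin et al. [2014]. Put $v(h)=R_0(h)(1-R_0(h))$. Pinsker's inequality and the bound $\mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}$ give
$$2\bar m(R-\widehat R)^2\le I\le\frac{\bar m(R-\widehat R)^2}{v}.\tag{4}$$
For small deviations, $I$ is asymptotic to half of the upper bound. If $v(h)=0$, then $R(h)=\widehat R(h)$.

### 3.1 Effective Number of Classifiers

For $\beta\in[0,1]^n$, let $P_\beta$ be the distribution of independent bits with means $\beta_i$. The *Shtarkov sum* [Shtarkov, 1987] of a set $\mathcal B$ of such vectors is
$$\mathcal S(\mathcal B)=\sum_{\xi\in\{0,1\}^n}\sup_{\beta\in\mathcal B}P_\beta(\xi).$$
Its use as a complexity measure in learning was studied by Grünwald and Mehta [2019]. Given $a,b\in[0,1]$, associate to a classifier $c$ the vector $\beta(c)$ equal to $b$ where $c=1$ and to $a$ elsewhere. Define $\mathcal S_{a,b}(\mathcal C)=\mathcal S(\{\beta(c):c\in\mathcal C\})$. This number equals $|\mathcal C|$ when $(a,b)=(0,1)$, and it equals one when $a=b$. Let
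$$\kappa(a,b)=\frac{(a-b)^2}{\min(a+b,\,2-a-b)},\qquad M(z)=e(d+1)\Big(140+\frac{2000z}{d}\Big)^d,$$
with $\kappa(a,a)=0$. The following result is proved in Appendix A.

**Proposition 1** *Let $t\in[0,1)$ and $a,b\in[0,1]$. Let $T$ contain each point independently with probability $|a-b|$, and let $\Pi_t(T)$ be the number of restrictions of $\mathcal C_t$ to $T$. Then*
$$\mathcal S_{a,b}(\mathcal C_t)\le\mathbb E\,\Pi_t(T)\le e^d\Big(3+\frac{2n|a-b|}d\Big)^d,\tag{5}$$
$$\mathcal S_{a,b}(\mathcal C_t)\le M\big(n\kappa(a,b)\big).\tag{6}$$

To apply this to regression, let $\xi$ be a vector of independent bits of mean $q$, with distribution $P_q$. For $a,b\in(0,1)$ and $\ell,z\in[0,1]^n$, define
$$g_b(s)=s\log\frac bq+(1-s)\log\frac{1-b}{1-q},\qquad\Lambda_{a,b}(\ell,z)=\sum_{i=1}^n\big[\ell_i\,g_b(z_i)+(1-\ell_i)\,g_a(z_i)\big].$$
For a classifier $c$, we have $\exp\Lambda_{a,b}(c,\xi)=P_{\beta(c)}(\xi)/P_q(\xi)$. Following Cortes and Mohri [2006], write $\ell_h=\int_0^1c_{h,t}\,dt$. Since $\Lambda_{a,b}$ is affine in $\ell$, Jensen's inequality gives
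$$\mathbb E\sup_{h\in H}e^{\Lambda_{a,b}(\ell_h,\xi)}\le\int_0^1\mathbb E\max_{c\in\mathcal C_t}e^{\Lambda_{a,b}(c,\xi)}\,dt\le\sup_t\mathcal S_{a,b}(\mathcal C_t).\tag{7}$$
The next lemma, proved in Appendix B, transfers such inequalities from $\xi$ to $S$.

**Lemma 1** *The following statements hold.*

1. *There is $s\in[1-\frac1{2\sqrt{\bar m}},1]$ such that $\mathbb E\,\Phi(q+s(\mathbf 1_S-q))\le\mathbb E\,\Phi(\xi)$ for all convex $\Phi$.*
2. *For all $\Phi\ge0$, $\mathbb E\,\Phi(\mathbf 1_S)\le\sqrt{8\bar m}\;\mathbb E\,\Phi(\xi)$.*
3. *For every coordinatewise decreasing event $\mathcal E$, $\Pr[\mathbf 1_S\in\mathcal E]\le2\Pr[\xi\in\mathcal E]$.*

### 3.2 General Bound

For $0<v\le1$, let $L(v)=\log\frac1v+\frac1d\log\frac1\delta$.

**Theorem 1** *Assume (D1) or (D2). With probability at least $1-\delta$, every $h\in H$ with $v=v(h)>0$ satisfies*
$$I(h)\le d\log\Big(140+\frac{4000\,I(h)}{dv}\Big)+7\log\big(1+I(h)\big)+\log\frac{d+1}\delta+15,\tag{8}$$
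*and consequently*
$$I(h)\le d\log\frac1v+\log\frac1\delta+(d+7)\log L(v)+Cd.\tag{9}$$

*Proof.* We first apply (7) on a grid of pairs $(a,b)$. We then show that, for each hypothesis, some pair on the grid nearly attains $I(h)$.

Let $X$ range over $4,8,16,\dots$. If $\bar m\ge X^4/4$, let $s_X$ be the number given by Lemma 1(1). Otherwise, let $s_X=1$ and use Lemma 1(2). In both cases $s_X\ge1-X^{-2}$, and $z_X=q+s_X(\mathbf 1_S-q)$ satisfies $\mathbb E\,\Phi(z_X)\le2X^2\,\mathbb E\,\Phi(\xi)$ for all convex $\Phi\ge0$. Put $\zeta=\sqrt{q(1-q)/n}$ and
$$G_X=\{q\pm\zeta e^{j/X}:j\in\mathbb Z,\ |j|\le2X^2\}\cap(0,1).$$
This set has at most $9X^2$ elements. The function $z\mapsto\sup_he^{\Lambda_{a,b}(\ell_h,z)}$ is convex. By (6), (7), and Markov's inequality, for given $X$ and $a,b\in G_X$, the inequality
$$\sup_{h\in H}\Lambda_{a,b}(\ell_h,z_X)\le\log\frac{81X^7M(n\kappa(a,b))}\delta\tag{10}$$
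fails with probability at most $2\delta/(81X^5)$. These probabilities sum to at most $\sum_X2\delta/X=\delta$. Assume from now on that all the inequalities (10) hold.

Fix $h$. Inequality (8) is immediate if $I\le2$. It is also immediate if $2<I<\log(1/v)$, since $d\log(1+z/d)\ge\log(1+z)$ for $z\ge0$. In the remaining case, choose $X$ with $X/2<I\le X$, so that $v\ge e^{-X}$. Define
$$b_h=\frac{q\widehat R}{R_0},\qquad a_h=\frac{q(1-\widehat R)}{1-R_0}.$$
These numbers belong to $[0,1]$ and lie on opposite sides of $q$. Regrouping the four terms of (3) gives
$$I=nR_0\,\mathrm{kl}(b_h\|q)+n(1-R_0)\,\mathrm{kl}(a_h\|q).\tag{11}$$
By (1),
$$\frac{|b_h-q|}\zeta=\frac{\sqrt{\bar m}\,|R-\widehat R|}{R_0},\qquad\frac{|a_h-q|}\zeta=\frac{\sqrt{\bar m}\,|R-\widehat R|}{1-R_0}.$$
By (4), both ratios lie in $[\sqrt{vI},\sqrt I/v]\subseteq[e^{-X/2},e^{3X/2}]$. Hence $G_X$ contains points
$$b=q+\tau(b_h-q),\qquad a=q+\tau'(a_h-q),\qquad\tau,\tau'\in[e^{-2/X},e^{-1/X}].$$

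Write $s=s_X$. Since $g_a$ and $g_b$ are affine,
$$\Lambda_{a,b}(\ell_h,z_X)=nR_0\,g_b\big(q+s(b_h-q)\big)+n(1-R_0)\,g_a\big(q+s(a_h-q)\big).$$
We have $1-\tau\ge1/(2X)$ and $1-s\le X^{-2}$. Thus $q+s(b_h-q)$ is a convex combination of $b$ and $b_h$, with weight $\frac{s-\tau}{1-\tau}\ge1-\frac2X$ on $b_h$. At the first of these points, $g_b(b)=\mathrm{kl}(b\|q)\ge0$. At the second, the concavity of $b\mapsto g_b(b_h)$ and the identity $g_q=0$ give $g_b(b_h)\ge\tau\,\mathrm{kl}(b_h\|q)$. The same argument applies to $a$. Therefore, by (11),
$$\Lambda_{a,b}(\ell_h,z_X)\ge(1-2/X)^2I\ge I-4.\tag{12}$$

It remains to bound $\kappa(a,b)$. Relative entropy dominates the squared Hellinger distance, and $a$ and $b$ lie between $a_h$ and $b_h$. So (11) gives
$$\frac In\ge R_0(\sqrt{b_h}-\sqrt q)^2+(1-R_0)(\sqrt{a_h}-\sqrt q)^2\ge v(\sqrt{b_h}-\sqrt{a_h})^2\ge\frac{v(a-b)^2}{2(a+b)}.$$
Applied to the complementary probabilities, this argument gives the same bound with $2-a-b$ in place of $a+b$. Hence $n\kappa(a,b)\le2I/v$. Inequality (8) now follows from (10), (12), $X<2I$, and $5+\log(81\cdot2^7)<15$.

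To obtain (9), put $r=I/d$ and $L=L(v)\ge\log4$. By (8),
$$r\le L+\log(140+4000r)+7\log(1+r)+16,$$
so $r\le CL$. Substituting $I\le CdL$ in the right-hand side of (8) proves (9). $\square$

The right-hand side of (9) is $(1+o(1))(d\log\frac1v+\log\frac1\delta)$ as $L(v)\to\infty$, uniformly in $d$, $m$, and $u$.

The theorem also applies to $m$ independent examples, provided that (D1) or (D2) holds on every sample and the usual measurability conditions are met. Draw $u$ further examples, apply the theorem given the unordered full sample, and let $u\to\infty$. For a hypothesis selected from the training set, $R_0$ converges almost surely to its expected loss $R_\infty$. By Fatou's lemma, (9) then holds uniformly with left-hand side $m\,\mathrm{kl}(\widehat R\|R_\infty)$ and $v=R_\infty(1-R_\infty)$. For absolute deviations of classifiers, the theorem of Talagrand [1994] has a better third term, with $d-\frac12$ in place of $d+7$. That bound does not improve when the error is small.

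### 3.3 Explicit Bounds

Taking $a=q$ in (7) gives one-sided bounds with numerical constants. The first is tuned to an error level $\rho$.

**Proposition 2** *Assume (D1) or (D2), and let $m\le u$ and $\rho,\eta>0$. With probability at least $1-2\mathcal N^*e^{-\eta}$, for all $h\in H$,*
$$R(h)-\widehat R(h)\le\sqrt{\frac{2\eta}{\bar m}}\;\frac{R_0(h)+\rho}{2\sqrt\rho},$$
*where*
$$\mathcal N^*=\min\Big\{\mathcal N(m+u),\ \ e^d\Big(3+\frac2d\sqrt{\frac{2\eta\bar m}\rho}\Big)^d,\ \ M\Big(\frac\eta\rho\Big)\Big\}.$$

*Proof.* Let $\lambda=\sqrt{2\eta/(\bar m\rho)}$ and $b=qe^{-\lambda}/(1-q+qe^{-\lambda})$. As a function of $\lambda\ge0$, $b$ has derivative $-b(1-b)\ge-q(1-q)$, because $b\le q\le1/2$. Integrating once and then twice gives
$$q-b\le\lambda q(1-q),\qquad\log(1-q+qe^{-\lambda})\le-\lambda q+\tfrac12\lambda^2q(1-q).$$
Since $b\ge qe^{-\lambda}$, we also have $\frac{q-b}{q+b}\le\tanh\frac\lambda2\le\frac\lambda2$. Thus $n(q-b)\le\lambda\bar m$ and $n\kappa(q,b)\le\lambda^2\bar m/2=\eta/\rho$. By Proposition 1, $\mathcal S_{q,b}(\mathcal C_t)\le\mathcal N^*$ for all $t$. Moreover,
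$$\Lambda_{q,b}(\ell_h,\xi)\ge\lambda\sum_i\ell_h(i)(q-\xi_i)-\tfrac12\lambda^2\bar mR_0(h).$$
The event that the right-hand side exceeds $\eta$ for some $h$ is decreasing in $\xi$. By (7), it has probability at most $\mathcal N^*e^{-\eta}$. Lemma 1(3) and (1) show that, with the stated probability, $\lambda\bar m(R-\widehat R)\le\eta+\frac12\lambda^2\bar mR_0$ for all $h$. Dividing by $\lambda\bar m$ completes the proof. $\square$

A union bound over $\rho$ gives Inequality (2) itself, with a new value of $\alpha$.

**Corollary 1** *Assume (D1) or (D2), and let $m\le u$. With probability at least $1-\delta$, Inequality (2) holds for all $h\in H$ with*
$$\alpha^2=\frac{2(m+u)}{mu}\big(dL_h+(d+3)\log L_h\big),\qquad L_h=13+\log\frac1{\rho_h}+\frac1d\log\frac1\delta,$$
*where $\rho_h=\min\{1,\max(\widehat R(h),d/m)\}$.*

*Proof.* Let $\phi(K)=dK+(d+3)\log K$. Then $\phi'\ge d$, and $\phi(K)\le2dK$ for $K\ge12$. Put $K_j=j^{2/3}$. For each $j$ with $K_j\ge12+L(1)$, define $\rho_j\in(0,1]$ by $12+L(\rho_j)=K_j$, and apply Proposition 2 with $\rho_j$ and $\eta_j=\phi(K_j)$. The failure probability is at most
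$$2e(d+1)\Big(\frac{4012K_j}{\rho_j}\Big)^de^{-\eta_j}=2e(d+1)\big(4012e^{-12}\big)^d\frac\delta{j^2}\le\frac\delta{2j^2}.$$
So all these bounds hold together with probability at least $1-\delta$.

Suppose that $R_0>0$, put $K=12+L(R_0)$, and take the least $j$ with $K_j\ge K$. Then $K_j-K\le K_j/j=K_j^{-1/2}<0.3$, and
$$\eta_j\frac{(R_0+\rho_j)^2}{4\rho_jR_0}=\eta_j\cosh^2\frac{K_j-K}2\le\eta_je^{1/(4K_j)}\le\eta_j+0.6d\le\phi(K+1).$$
If $R_0\ge\rho_h$, then $K+1\le L_h$, and therefore $R-\widehat R\le\alpha\sqrt{R_0}$. This inequality also holds if $R_0<\rho_h$. In that case either $R<\widehat R$, or $R_0<d/m$ and $R\le2R_0\le\alpha\sqrt{R_0}$. Finally, substitute $R_0=\widehat R+\frac un(R-\widehat R)$ and solve for $R-\widehat R$ to obtain (2). $\square$

For fixed $d$, $\delta$, and positive training error, the new value of $\alpha^2$ is smaller than the old one by a factor of order $\log(m+u)$. When the training error is zero, a simpler bound holds for all ratios $m/u$.

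**Corollary 2** *Assume (D1) and $m\ge d$. With probability at least $1-\delta$, every $h\in H$ with $\widehat R(h)=0$ satisfies*
$$R(h)\le\frac{d\log(em/d)+\log(2/\delta)}{u\log(1+m/u)}.$$

*Proof.* For $a=q$ and $b=0$, the ratio $P_{\beta(c)}(\xi)/P_q(\xi)$ equals $1_{\langle c,\xi\rangle=0}\,(1-q)^{-\sum_ic_i}$. If $\langle\ell_h,\xi\rangle=0$, then $\langle c_{h,t},\xi\rangle=0$ for all $t$. Jensen's inequality as in (7), followed by (5) and Sauer's lemma, gives
$$\mathbb E\sup_h1_{\langle\ell_h,\xi\rangle=0}\,(1-q)^{-nR_0(h)}\le\sum_{j\le d}\binom njq^j\le\sum_{j\le d}\frac{m^j}{j!}\le\Big(\frac{em}d\Big)^d.$$
The supremum is decreasing in $\xi$. Apply Markov's inequality and Lemma 1(3), and note that $nR_0=uR$ when $\widehat R=0$. $\square$

In this case (2) gives $\frac2m(d\log\frac{e(m+u)}d+\log\frac1\delta)$, which diverges as $u\to\infty$. Corollary 2 converges instead to $\frac1m(d\log\frac{em}d+\log\frac2\delta)$. In particular, it yields $\epsilon$-nets of size $\frac d\epsilon(\log\frac1\epsilon+\log\log\frac1\epsilon+O(1))$. The bound of Komlós et al. [1992] has a factor of two in the second term.

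### 3.4 Variance Bound

For real-valued losses, the variance $V(h)=\frac1n\sum_i(\ell_h(i)-R_0(h))^2$ can be much smaller than $v(h)$. Under (D2), it can replace $v(h)$ both outside and inside the logarithm.

**Theorem 2** *Assume (D2), and let $\Psi(v)=dL(v)+(d+4)\log L(v)+Cd$. With probability at least $1-\delta$, for all $v\in(0,1/4]$ and all $h\in H$ with $V(h)\le v$,*
$$|R(h)-\widehat R(h)|\le\sqrt{\frac{2v\,\Psi(v)}{\bar m}}+\frac{C\,\Psi(v)}{\bar m}.$$

*Proof.* The statement is symmetric in the training and test sets, so assume that $q\le1/2$. Let $f_h=\ell_h-R_0(h)$. For $|\lambda|\le1/3$, let $\mathcal B_\lambda$ consist of the vectors
$$\beta^h_i=\frac{qe^{\lambda f_h(i)}}{1-q+qe^{\lambda f_h(i)}},\qquad h\in H.$$
Proposition 3 (Appendix A) shows that $\mathcal S(\mathcal B_\lambda)\le C^d(1+\lambda^2\bar m/d)^d$. For $|t|\le1$,
$$\log\mathbb Ee^{t(\xi_i-q)}\le q(1-q)(e^{|t|}-1-|t|)\le\tfrac12q(1-q)t^2(1+|t|).$$
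It follows that
$$\log\frac{P_{\beta^h}(\xi)}{P_q(\xi)}\ge\lambda\sum_if_h(i)(\xi_i-q)-\tfrac12\lambda^2(1+|\lambda|)\bar mV(h).$$

Fix $v\in(0,1]$ and $\eta\ge1$, and set $\lambda=\min\{1/3,\sqrt{2\eta/(\bar mv)}\}$. Apply Lemma 1(1) to the supremum over $h$ of the exponential of the right-hand side, for both $\lambda$ and $-\lambda$. By Markov's inequality, except with probability $C^d(1+\frac{\eta}{dv})^de^{-\eta}$, every $h$ with $V(h)\le v$ satisfies
$$s|R-\widehat R|\le\tfrac12\lambda(1+\lambda)v+\frac\eta{\lambda\bar m}\le\sqrt{\frac{2v\eta}{\bar m}}+\frac{4\eta}{\bar m}.$$
Since $\bar m\ge1/2$, we have $1/s\le1+2/\sqrt{\bar m}$. Hence
$$|R-\widehat R|\le\sqrt{2v\eta/\bar m}+C\eta/\bar m.\tag{13}$$

For each $j\ge1$ with $\sqrt j\ge L(1)$, define $v_j\in(0,1]$ by $L(v_j)=\sqrt j$. Put $\eta_j=d\sqrt j+(d+4)\log\sqrt j+C_1d$, so that $\eta_j\le(6+C_1)d\sqrt j$. For these values, (13) fails with probability at most $(C(7+C_1)e^{-C_1})^d\delta/j^2$. This is at most $\delta/(2j^2)$ for a sufficiently large absolute constant $C_1$, and we take a union bound over $j$.

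Given $v\le1/4$, let $L=L(v)>1$ and $j=\lfloor L^2\rfloor$. Then $0\le L-\sqrt j\le1/L$, so $v_j$ is defined and $v\le v_j\le v(1+2/L)$. Thus $v_j\eta_j\le v(\eta_j+Cd)\le v\Psi(v)$, and (13) gives the result. $\square$

## 4 Lower Bounds

The lower bounds use zero labels and binary hypotheses of VC-dimension at most $d$. Both (D1) and (D2) then hold, and $V(h)=v(h)$.

We will use the negative association of sampling without replacement [Joag-Dev and Proschan, 1983]. It implies that, for decreasing events depending on disjoint sets of coordinates of $\mathbf 1_S$, the probability of the intersection is at most the product of the probabilities.

**Lemma 2** *Consider $dK$ disjoint groups of points of equal size. Suppose that each group is declared good by the same decreasing rule, applied to its intersection with $S$. Let $\pi_d$ be the probability that $d$ specified groups are all good. Then at least $d$ groups are good with probability at least $\min\{1/2,(K/9)^d\pi_d\}$.*

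*Proof.* Let $\pi$ be the probability that one group is good. The number of good groups has mean $\mu=dK\pi$ and, by negative association, variance at most $\mu$. If $K\pi\ge8$, Chebyshev's inequality shows that this number is smaller than $d$ with probability at most $\mu/(7\mu/8)^2<1/2$.

Otherwise, arrange the groups in $d$ rows of length $K$. Let $Z$ count the ways of selecting one good group in each row. Then $\mathbb EZ=K^d\pi_d$, and negative association gives $\mathbb EZ^2\le K^d\pi_d(1+K\pi)^d$. The claim follows from $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. $\square$

**Theorem 3** *Let $d\ge1$ and $1/p\ge2$ be integers, let $\delta\le1/2$, and put $v=p(1-p)$. Assume that $L=L(v)\ge24$. In each case below, there is a binary class of VC-dimension at most $d$ which, with probability at least $\delta$, contains a hypothesis with $R_0(h)=p$ and $R(h)>\widehat R(h)$ satisfying the stated inequality.*

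1. *For all $m,u$ such that $\bar mp\ge16dL$ and $d/p$ divides $m+u$,*
$$I(h)\ge d\log\frac1v+\log\frac1\delta-\frac d2\log L-14d.$$
2. *For some $m$ and arbitrarily large $u$,*
$$I(h)\ge d\log\frac1v+\log\frac1\delta+d\log L-10d.$$

*Proof of (1).* Let $K=1/p$. Divide the sample into $dK$ groups of size $k$, and let $H$ consist of the indicators of unions of $d$ groups. Its VC-dimension is at most $d$. Put $\sigma^2=kq(1-q)=\bar mp/d\ge16L$. A hypothesis with $d(kq-z)$ training errors has $I=dF(z)$, where
$$F(z)=k\,\mathrm{kl}\Big(q-\frac zk\,\Big\|\,q\Big)+(K-1)k\,\mathrm{kl}\Big(q+\frac z{(K-1)k}\,\Big\|\,q\Big).$$
The function $F$ is increasing for $z\ge0$, and $F(0)=F'(0)=0$. For $0\le z\le\sigma^2/2$, each of the two first arguments $b$ of $\mathrm{kl}$ satisfies $\frac12\le\frac{b(1-b)}{q(1-q)}\le\frac32$. On that interval, therefore, $\frac2{3\sigma^2}\le F''\le\frac4{\sigma^2}$.

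Let $r=L-\frac12\log L-14>0$, and define $z_0>0$ by $F(z_0)=r$. Then $z_0\le\sigma\sqrt{3L}$. The point $z_1=z_0+\sigma/\sqrt L$ satisfies $z_1\le2\sigma\sqrt L\le\sigma^2/2$ and $F(z_1)\le r+8$. Call a group good if it contains at most $kq-z_0$ training points. A union of $d$ good groups has $R>\widehat R$ and $I\ge dr$.

Since $\sigma/\sqrt L\ge4$, the interval $[kq-z_1,kq-z_0]$ contains at least $3\sigma/(4\sqrt L)$ integers. Prescribe one such integer as the training count of each of $d$ specified groups. The probability of these counts is a product of $d+1$ binomial probabilities with parameter $q$, one for each group and one for the remaining points, divided by $\Pr[\mathrm{Bin}(n,q)=m]$. By (17) in Appendix B, it is at least
$$(12\sigma^2)^{-d/2}\sqrt{\frac{2\pi\bar m}{12\bar m}}\;e^{-dF(z_1)}.$$
Summing over the prescribed counts gives $\pi_d\ge(10\sqrt L)^{-d}e^{-d(r+8)}$. Since $K\ge1/(2v)$ and $e^{-dL}=v^d\delta$, we obtain $(K/9)^d\pi_d\ge(e^6/180)^d\delta\ge\delta$. Lemma 2 completes the proof.

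*Proof of (2).* Set
$$r=L+\log L-10,\quad m=\Big\lceil\frac{dr}{-\log(1-p)}\Big\rceil,\quad D=\lfloor r/2\rfloor,\quad J=\lfloor\log_2(D/2)\rfloor,\quad K=\Big\lfloor\frac1{2p}\Big\rfloor.$$
Then $D\ge L/4$, $2^J\ge L/16$, and $K\ge1/(8v)$. Consider a rooted tree formed by a path of $D-J$ edges followed by a complete binary tree of depth $J$. It has at most $2D$ edges, and each of its $2^J$ root-to-leaf paths has $D$ edges.

Take $dK$ copies of this tree. Let $n$ be a large multiple of $dD/p$, and place $pn/(dD)$ points on each edge. This uses at most $2Kpn\le n$ points. A hypothesis is the indicator of a union of root-to-leaf paths, one in each of $d$ distinct trees, so it has $R_0=p$. If a hypothesis contains $d+1$ given points, two of them lie on one path, and every hypothesis containing the deeper point contains the other. Thus the VC-dimension is at most $d$.

Call a tree good if one of its root-to-leaf paths avoids $S$. Fix $d$ trees, and let $Z$ count the hypotheses supported on them that avoid $S$. For large $n$, each does so with probability at least $\frac12(1-p)^m\ge\frac14e^{-dr}$. Given that one hypothesis avoids $S$, any $j$ further edges avoid $S$ with probability at most
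$$\exp\Big(-\frac{jmp}{dD(1-p)}\Big)\le e^{-2j},$$
because $mp/(1-p)\ge-m\log(1-p)\ge2dD$. In one tree, $2^{j-1}$ paths have exactly $j$ edges outside a given path, for $1\le j\le J$. Hence
$$\mathbb EZ^2\le\Big(1+\sum_{j\ge1}2^{j-1}e^{-2j}\Big)^d\,\mathbb EZ\le2^d\,\mathbb EZ.$$
It follows that $\pi_d\ge2^{-d}\,\mathbb EZ\ge\frac14(L/32)^de^{-dr}$, and therefore $(K/9)^d\pi_d\ge\frac14(e^{10}/2304)^d\delta\ge\delta$. By Lemma 2, with probability at least $\delta$, some hypothesis has $\widehat R=0$. It satisfies $I\ge m\,\mathrm{kl}(0\|p)\ge dr$. $\square$

Part (1) shows that (9) is exact up to $O(d\log L)$ throughout the stated range of sample sizes, whether $m\le u$ or $m>u$. Part (2) shows that, among bounds independent of $m$ and $u$, it is exact up to $7\log L+O(d)$.

The first construction also determines the leading constant of the other bounds. Suppose that $L\to\infty$ and $\bar mp/(dL)\to\infty$. Then $z_0/\sigma^2\to0$, so $F''=(1+o(1))/((1-p)\sigma^2)$ on $[0,z_0]$. By (1), the hypothesis found in the proof satisfies
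$$R-\widehat R\ge\frac{dz_0}{\bar m}=(1-o(1))\sqrt{\frac{2v}{\bar m}\Big(d\log\frac1v+\log\frac1\delta\Big)}.$$
This matches Theorem 2. As $p\to0$, it also matches Corollary 1.

## 5 Conclusion

We replaced the count of threshold classifiers in the bound of Cortes and Mohri [2006] by an effective count that does not grow with the sample. The resulting bound holds under a weaker dimension assumption and for all training and test sizes. Its leading constant is optimal as the error tends to zero or the confidence increases.

Two questions remain open. We have not determined the best constant in the $O(d)$ term, which matters when $L$ is bounded; with the present constants, Corollary 1 is numerically smaller than (2) only when $(m+u)/d$ is very large. Also, for samples much larger than $dL/v$, our bounds only place the coefficient of $\log L$ between $-d/2$ and $d+7$.

## A Bounds on the Effective Number of Classifiers

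We use two classical results.

* *Sauer's lemma.* A class of VC-dimension at most $d$ has at most $\sum_{j\le d}\binom Nj\le e^d(1+N/d)^d$ restrictions to $N$ points.
* *Haussler's bound* [Haussler, 1995]. Consider a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, a probability measure $\nu$, and $0<\epsilon\le1$. Every $\epsilon$-separated subset in $L_1(\nu)$ has at most $e(d+1)(2e/\epsilon)^d$ elements. In particular, the class contains an $\epsilon$-cover of at most that size.

Under either (D1) or (D2), for every $T\subseteq[n]$,
$$\Pi_t(T)\le e^d(1+2|T|/d)^d,\tag{14}$$
and the restrictions of $\mathcal C_t$ to $T$ contain a cover of Hamming radius $\epsilon|T|$ and size at most
$$e(d+1)(4e/\epsilon)^d.\tag{15}$$
Under (D1), these bounds are immediate. Under (D2), keep one hypothesis for each of the finitely many elements of $\mathcal C_t$. For small enough $\gamma>0$, the value $c_{h,t}(i)$ of each retained hypothesis is determined by the two bits $1_{h(x_i)>y_i+\sqrt t}$ and $1_{h(x_i)>y_i-\sqrt t-\gamma}$. These bits form a class of VC-dimension at most $d$ on $2|T|$ coordinates. Sauer's lemma, and Haussler's bound with $\epsilon/2$, give (14) and (15).

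We also need a moment bound. For a binomial variable $N$ with mean $\mu$, and for $\tau\ge0$,
$$\mathbb E(1+\tau N/d)^d\le(1+\tau+\tau\mu/d)^d.\tag{16}$$
To prove it, let $A=1+\tau+\tau\mu/d$. The inequality $z\le Ae^{z/A-1}$ bounds the left-hand side by $A^de^{d/A-d}\,\mathbb Ee^{\tau N/A}$. Also, $\log\mathbb Ee^{\tau N/A}\le\mu(e^{\tau/A}-1)\le\frac{\mu\tau}{A-\tau}$. Finally, $\frac dA+\frac{\mu\tau}{A-\tau}\le\frac{d+\mu\tau}{A-\tau}=d$.

The next lemma is an instance of the data-processing inequality for maximal leakage [Issa et al., 2020].

**Lemma 3** *Let $w,\beta_0\in[0,1]$ and $\mathcal B=\{(1-w)\beta_0+w\beta':\beta'\in\mathcal B'\}$, where $\mathcal B'\subseteq[0,1]^n$. If $T$ contains each coordinate independently with probability $w$, then $\mathcal S(\mathcal B)\le\mathbb E\,\mathcal S(\mathcal B'|_T)$.*

*Proof.* A draw from $P_\beta$ can be made by drawing $T$ and then using the means $\beta'$ on $T$ and $\beta_0$ elsewhere. Hence
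$$\sup_\beta P_\beta(\xi)\le\mathbb E_T\Big[P_{\beta_0}(\xi|_{T^c})\sup_{\beta'}P_{\beta'|_T}(\xi|_T)\Big].$$
Sum over $\xi$. $\square$

Shtarkov sums were bounded by a cover followed by chaining in Cesa-Bianchi and Lugosi [2001]. Here we must avoid paying for the entropy of the whole class again inside each cell of the cover. Talagrand [1994] handled this difficulty with a partitioning lemma. We instead apply Hölder's inequality to all cells at once. For $g\in\mathbb R^N$ and $\sigma\in\{-1,1\}^N$, let $Q_g(\sigma)=\prod_ie^{g_i\sigma_i}/(2\cosh g_i)$.

**Lemma 4** *Let $G\subseteq\mathbb R^N$. Suppose that, for each $\epsilon\in(0,1]$, there is a subset of $G$ of size at most $A\epsilon^{-d}$ within squared Euclidean distance $\epsilon\Delta$ of every point of $G$. Then*
$$\sum_\sigma\sup_{g\in G}Q_g(\sigma)\le A(4e)^d(1+4\Delta/d)^d.$$

*Proof.* Let $\epsilon_j=4^{-j}/(1+4\Delta/d)$ for $j\ge0$, and let $G_j$ be the corresponding subset. For $j\ge1$, give each $g\in G_j$ a parent $g^-\in G_{j-1}$ with $\|g-g^-\|^2\le\epsilon_{j-1}\Delta$. Since $g\mapsto Q_g(\sigma)$ is Lipschitz, it suffices to prove the bound with the supremum restricted to $G_J$, for every $J$.

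Consider a root $o\in G_0$ with a descendant in $G_J$, and let $\mathbb E_o$ denote expectation under $Q_o$. For $1\le j\le J$, define
$$Z_j(o,\sigma)=\max\big\{\langle g-g^-,\sigma-\mathbb E_o\sigma\rangle:g\in G_j\text{ descends from }o\big\}.$$
Every descendant $g\in G_J$ of $o$ satisfies
$$\log\frac{Q_g(\sigma)}{Q_o(\sigma)}=\langle g-o,\sigma-\mathbb E_o\sigma\rangle-\mathrm{KL}(Q_o\|Q_g)\le\sum_{j=1}^JZ_j(o,\sigma).$$
Let $\mu$ be the measure that gives mass $Q_o(\sigma)$ to the pair $(o,\sigma)$. Its total mass is at most $|G_0|$, and the sum to be bounded is at most $\int e^{\sum_jZ_j}d\mu$.

Put $w_j=2^{-j-1}$ for $1\le j\le J$, and $w_0=1-\sum_{j=1}^Jw_j$. Each element of $G_j$ descends from exactly one root, so Hoeffding's lemma gives
$$\int e^{Z_j/w_j}d\mu\le|G_j|\exp\Big(\frac{\epsilon_{j-1}\Delta}{2w_j^2}\Big).$$
By Hölder's inequality with exponents $1/w_0,\dots,1/w_J$,
$$\int e^{\sum_jZ_j}d\mu\le\prod_{j=0}^J|G_j|^{w_j}\cdot\exp\Big(\sum_{j=1}^J\frac{\epsilon_{j-1}\Delta}{2w_j}\Big).$$
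The product is at most $A\epsilon_0^{-d}4^d$, since $\sum_jjw_j\le1$. The sum in the exponential is at most $4\epsilon_0\Delta\le d$. $\square$

*Proof of Proposition 1.* Both claims are trivial if $a=b$. Otherwise, apply Lemma 3 with $w=|a-b|$ and $(1-w)\beta_0=\min(a,b)$. The vectors $\beta'$ are the classifiers of $\mathcal C_t$ if $b>a$, and their complements if $b<a$. Thus $\mathcal S(\mathcal B'|_T)=\Pi_t(T)$. Together with (14) and (16), this proves (5).

For (6), we may assume that $a+b\le1$, by exchanging the two values of every bit of $\xi$ if necessary. Put $w=a+b$ and $\rho=|a-b|/w$, so that $\kappa(a,b)=w\rho^2$. If $\rho>1/10$, then $|a-b|\le10\kappa(a,b)$, and (6) follows from (5).

If $\rho\le1/10$, apply Lemma 3 with this $w$ and $\beta_0=0$. The vectors $\beta'$ have entries $(1\pm\rho)/2$. After identifying bits with signs, they correspond to distributions $Q_g$ with $g_i=\pm\operatorname{artanh}\rho$. By (15), Lemma 4 applies on $T$ with $A=e(d+1)(4e)^d$ and $\Delta=4|T|\operatorname{artanh}^2\rho$. Since $4\Delta\le16.2\rho^2|T|$, Inequality (16) gives
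$$\mathcal S_{a,b}(\mathcal C_t)\le e(d+1)(16e^2)^d\Big(1.162+\frac{16.2\,n\kappa(a,b)}d\Big)^d\le M\big(n\kappa(a,b)\big).\qquad\square$$

**Proposition 3** *Assume (D2), $q\le1/2$, and $|\lambda|\le1/3$. The set $\mathcal B_\lambda$ defined in the proof of Theorem 2 satisfies $\mathcal S(\mathcal B_\lambda)\le C^d(1+\lambda^2\bar m/d)^d$.*

*Proof.* For $|t|\le1/3$, let $\beta(t)=qe^t/(1-q+qe^t)\le3q/2$ and $\gamma(t)=\frac12\log\frac{\beta(t)}{2q-\beta(t)}$. Then
$$0<\gamma'(t)=\frac{q(1-\beta(t))}{2q-\beta(t)}\le2.$$
Apply Lemma 3 with $w=2q$ and $\beta_0=0$. On $T$, the resulting distributions are the $Q_{g^h}$ with $g^h_i=\gamma(\lambda f_h(i))$. For nonempty $T$, let $\nu$ be the average of the uniform distributions on $T$ and on $[n]$. Since the losses lie in $[0,1]$,
$$\sum_{i\in T}(g_i^h-g_i^{h'})^2\le8\lambda^2\sum_{i\in T}\big(|\ell_h(i)-\ell_{h'}(i)|+|R_0(h)-R_0(h')|\big)\le16\lambda^2|T|\,\|\ell_h-\ell_{h'}\|_{L_1(\nu)}.$$
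The functions $i\mapsto(h(x_i)-y_i+1)/2$ take values in $[0,1]$ and have pseudo-dimension at most $d$. The loss is a $4$-Lipschitz function of them. By Haussler's bound, Lemma 4 therefore applies with $A=e(d+1)(8e)^d$ and $\Delta=16\lambda^2|T|$. Average over $T$ using (16) and $\mathbb E|T|=2m\le4\bar m$. $\square$

## B Proof of the Sampling Lemma

For integers $0<k<N$ and $b=k/N$, the standard bounds on binomial coefficients [MacWilliams and Sloane, 1977, Chapter 10] give
$$\frac{e^{-N\mathrm{kl}(b\|q)}}{\sqrt{8Nb(1-b)}}\le\Pr[\mathrm{Bin}(N,q)=k]\le\frac{e^{-N\mathrm{kl}(b\|q)}}{\sqrt{2\pi Nb(1-b)}}.\tag{17}$$

*Proof of Lemma 1.* We use the coupling of Hájek [1960]. Draw $N\sim\mathrm{Bin}(n,q)$ independently of $S$. Add uniformly random points to $S$, or remove uniformly random points from it, until its size is $N$. The indicator of the resulting set has the distribution of $\xi$.

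Let $\theta=\mathbb E(N-m)_+=\mathbb E(m-N)_+\le\frac12\sqrt{\bar m}$. Then $\mathbb E[\xi_i\mid S]$ equals $1-\theta/m$ for $i\in S$, and $\theta/u$ otherwise. Equivalently, $\mathbb E[\xi\mid S]=q+s(\mathbf 1_S-q)$ with $s=1-\theta/\bar m$. Jensen's inequality proves the first statement.

When $N=m$, we have $\xi=\mathbf 1_S$. By (17), this has probability at least $1/\sqrt{8\bar m}$, which proves the second statement.

When $N\le m$, we have $\xi\le\mathbf 1_S$. This has probability at least $1/2$, since the mean of a binomial distribution is a median whenever it is an integer [Kaas and Buhrman, 1980]. The third statement follows. $\square$
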